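\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\op}{{\rm op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cx}{\preccurlyeq}
\begin{document}
\begin{frontmatter}
\title{Diffusions with correlated Brownian motions: coupling with an independent sample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We consider $N$ copies of a scalar diffusion on $[0,T]$, driven by Brownian motions with an arbitrary correlation matrix $R$. The diffusion is assumed to be a function of a diffusion with additive noise and Lipschitz drift. We study the occupation measure of the $N$ paths and their empirical measure on a fixed time grid. Once centered, each is a conditional expectation of a constant multiple, with a random sign, of the centered empirical measure of $n=\lceil N/\|R\|_{\op}\rceil$ independent observations. The constant depends on neither $N$ nor $R$. When the above function is one-to-one, the order of $n$ is optimal for every $R$. Moment bounds for independent samples therefore transfer to every countable class of functions, with no mixing or entropy condition. For stationary correlations, countable Glivenko--Cantelli classes remain so if the spectral measure has no atom, and countable Donsker classes remain so if it has a bounded density which is continuous at zero. As an application, we remove a sparsity condition on $R$ from nonparametric drift estimation. No such coupling holds in general for the empirical measure of entire paths.
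\end{abstract}
\end{frontmatter}

\section{Introduction}\label{intro}
Let $X$ be the solution of
\begin{equation}\label{sde}
X_t=x_0+\int_0^tb(X_s)ds+\int_0^t\sigma(X_s)dB_s\ ;\quad t\in[0,T].
\end{equation}
Let $B^1,\dots,B^N$ be jointly Gaussian Brownian motions with $\E(B^i_sB^k_t)=R_{i,k}(s\wedge t)$, where $R$ is a possibly singular correlation matrix, and let $X^i$ be the solution of (\ref{sde}) driven by $B^i$. Throughout the paper,
\[
K:=\|R\|_{\op}\in[1,N]\quad\text{and}\quad n:=\lceil N/K\rceil .
\]

For $R=\mathbf I$, the estimation of $b$ from these paths rests on inequalities for sums of independent variables (see Comte and Genon-Catalot \cite{CGC}, Marie and Rosier \cite{MR}). Comte and Marie \cite{CM} introduced the correlated model and asked for which $R$ the performance of the independent case survives. They observe that no coupling with a simpler system is known, and that Tropp's matrix Chernoff and Bernstein inequalities \cite{T12} cannot be applied. They use a matrix Azuma inequality instead. This requires that only $O(N^{1/2-6/p})$ of the Brownian motions be correlated with their predecessors, for some $p\geqslant12$, and it squares the usual stability condition on the model. In particular, the matrix $(\varrho^{|i-k|})_{i,k}$ of their simulations is not covered. Marie \cite{M25} has since studied correlated copies of a drifted process.

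Similar difficulties are met for dependent empirical processes in general. Under $\beta$-mixing, Berbee's lemma \cite{Ber} replaces distant blocks by independent ones up to an error probability. Uniform laws of large numbers then transfer (Nobel and Dembo \cite{ND}), and uniform central limit theorems hold under entropy conditions (Doukhan {\it et al.} \cite{DMR}). Under ergodicity alone, uniform laws hold for Vapnik--Chervonenkis classes (Adams and Nobel \cite{AN}), but not for all Glivenko--Cantelli classes (Nobel \cite{No}). For Gaussian sequences, functional central limit theorems are known under a bracketing condition (Arcones \cite{Ar}) and for half-lines (Cs\"org\H o and Mielniczuk \cite{CsM}). Hill \cite{Hi} recently obtained symmetrization inequalities under dependence, with blocking and truncation remainders.

We construct a coupling which has no remainder, holds for every $R$, and does not depend on a class of functions. Let $P_N$ be the occupation measure of the paths, or their empirical measure on a fixed grid, and let $P$ be its mean. Under Assumption \ref{ass} below, we prove that
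\begin{equation}\label{coupling}
P_N-P=\mathfrak c\,\E\big[\eps\,(Q_n-P)\,\big|\,B^1,\dots,B^N\big],
\end{equation}
where $Q_n$ is the empirical measure of $n$ independent variables of law $P$, $\eps$ is a random sign, and $\mathfrak c$ depends on neither $N$ nor $R$. By Jensen's inequality, every moment of every norm of $P_N-P$ is then controlled by the same quantity for an independent sample of size $n$. To our knowledge, this is new even for $N$ correlated Gaussian variables on the real line.

Two earlier comparison results are close to (\ref{coupling}). The inequality of Chen {\it et al.} \cite{CDP} compares Laplace transforms, one function at a time, and we use it in the proof. Van Handel \cite{vH} represents a subgaussian vector as a conditional expectation of a multiple of a Gaussian vector. His theorem has the same form as (\ref{coupling}), but a Gaussian majorant is of no use for classes which are not pregaussian. Our proof also adapts the column selection method of Bourgain and Tzafriri \cite{BT}. Its main new step is Lemma \ref{capture}, which builds an exactly independent sample containing each observation of a suitable subset with conditional probability bounded below, whatever the data.

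Section \ref{example} explains the sample size $n$ on an example and shows why entire paths must be excluded. The coupling and its optimality are stated in Section \ref{main}. Section \ref{appl} deals with uniform limit theorems and drift estimation. The proofs are in Section \ref{proofs}.

\section{Preliminary example and an obstruction}\label{example}
In Merton's model $dX_t^i=\mu X_t^idt+\sigma X_t^idB_t^i$, the price $X_T^i$ is a function of the Gaussian variable $B_T^i$. Suppose that the assets form $N/K$ independent groups of $K$ identical assets. Then $\|R\|_{\op}=K$, and the empirical measure of the prices is that of $N/K$ independent observations. For a general $R$ and a single functional $f$, Inequality (\ref{cdp}) below gives
\begin{equation}\label{scalar}
\E\exp\Big(\frac1N\sum_{i=1}^Nf(B^i)\Big)\leqslant\Big[\E\exp\Big(\frac KNf(B)\Big)\Big]^{N/K}.
\end{equation}
So the grouped model is the worst one for Laplace transforms, which suggests (\ref{coupling}).

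However, (\ref{coupling}) cannot follow from (\ref{scalar}) alone, because (\ref{scalar}) holds for entire paths and (\ref{coupling}) does not. Take $X=B$ and $R=(\varrho^{|i-k|})_{i,k}$ with $\varrho\in(0,1)$, so that $K\leqslant(1+\varrho)/(1-\varrho)$. Let $Z_1,\dots,Z_n$ be independent Brownian paths, coupled in any way with the $B^i$'s. Along dyadic partitions, the covariation of $Z_j$ and $Z_{j'}$ is almost surely zero for $j\neq j'$, whereas that of $B^i$ and $B^k$ is $R_{i,k}T\neq0$. So at most one $Z_j$ belongs to $\{B^1,\dots,B^N\}$. If (\ref{coupling}) held for $P_N=N^{-1}\sum_i\delta_{B^i}$, evaluating both measures on this finite set would give $1\leqslant\mathfrak c/n$, which is false for large $N$.

\section{A coupling with an independent sample}\label{main}
\subsection{The observation schemes}
\begin{assumption}\label{ass}
There are a Borel function $h$ and an $\mathfrak l$-Lipschitz function $a$ such that $X_t=h(U_t)$, where $U_t=\int_0^ta(U_s)ds+B_t$.
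\end{assumption}
By Lamperti's transform, this holds if $\sigma$ is $C^1$, bounded above and away from zero, and $b/\sigma-\sigma'/2$ is Lipschitz. It also holds for Merton's model and for the five models simulated in \cite{CM}. We consider two schemes.
\begin{itemize}
\item {\bf Grid scheme.} For fixed times $0=t_0<t_1<\dots<t_d\leqslant T$, $P_N:=\frac1N\sum_{i=1}^N\delta_{(X^i_{t_1},\dots,X^i_{t_d})}$.
\item {\bf Occupation scheme.} The paths are continuously observed and $P_N:=\frac1{NT}\sum_{i=1}^N\int_0^T\delta_{X_t^i}\,dt$.
\end{itemize}
In both cases $P:=\E(P_N)$, and $Q_n:=n^{-1}\sum_{j=1}^n\delta_{Z_j}$ where $Z_1,Z_2,\dots$ are independent with law $P$. We write $\mu f=\int fd\mu$ and $\|\mu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\mu f|$. For $X=B$ and $d=t_1=1$, $P_N$ is the empirical measure of the coordinates of an arbitrary centered Gaussian vector with unit variances.

\subsection{The coupling theorem}
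\begin{theorem}\label{thm}
Under Assumption \ref{ass}, for both schemes, there is a constant $\mathfrak c\geqslant1$, depending only on $a$, $T$ and the grid if there is one, with the following property. For every $N$ and every $R$, an extension of the probability space carries independent variables $\eps,Z_1,\dots,Z_n$, with $\eps$ uniform on $\{-1,1\}$ and the $Z_j$'s of law $P$, such that
\[
P_Nf-Pf=\mathfrak c\,\E\big[\eps(Q_nf-Pf)\,\big|\,B^1,\dots,B^N\big]\ ;\quad\forall f\in\mathbb L^1(P).
\]
In particular, for every $k$, every $P$-integrable $F$ with values in $\R^k$ and every even convex $\Phi:\R^k\to\R$,
\begin{equation}\label{convex}
\E\,\Phi(P_NF-PF)\leqslant\E\,\Phi\big(\mathfrak c(Q_nF-PF)\big).
\end{equation}
\end{theorem}
By monotone convergence, for every countable $\mathcal F\subset\mathbb L^1(P)$ and every $p\geqslant1$,
\begin{equation}\label{moments}
\E\big(\|P_N-P\|_{\mathcal F}^p\big)^{1/p}\leqslant\mathfrak c\,\E\big(\|Q_n-P\|_{\mathcal F}^p\big)^{1/p}.
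\end{equation}
As $\mathfrak c$ does not depend on $p$, exponential inequalities transfer as well. We have not tried to optimize $\mathfrak c$, and the proof gives a very large value.

\subsection{Optimality and fine grids}
The order of the sample size cannot be improved for any correlation matrix.
\begin{proposition}\label{opt}
Suppose that Assumption \ref{ass} holds with $h$ one-to-one. For both schemes, there is a constant $C$, depending only on $a$, $T$ and the grid, such that for every $N$ and $R$, if (\ref{convex}) holds for all $F$ and $\Phi$ with $(\mathfrak c',n')$ in place of $(\mathfrak c,n)$, then $n'\leqslant C\mathfrak c'N/K$.
\end{proposition}
The constant of Theorem \ref{thm} depends on the grid, as Section \ref{example} leads one to expect. For expectations, a polynomial reduction of the sample size removes this dependence.
\begin{theorem}\label{fine}
Under Assumption \ref{ass}, there is a constant $C$, depending only on $a$ and $T$, such that for every $N$ and $R$, every grid with $d$ points and every countable $\mathcal F\subset\mathbb L^1(P)$,
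\[
\E\|P_N-P\|_{\mathcal F}\leqslant C\,\E\|Q_{n_d}-P\|_{\mathcal F}\quad\text{with}\quad n_d:=\lceil N/(Kd^2)\rceil .
\]
\end{theorem}
We do not know whether the power $d^2$ is optimal.

\section{Uniform limit theorems and drift estimation}\label{appl}
\subsection{Stationary correlations}
Suppose that $R_{i,k}=r(i-k)$, where $r$ is the correlation function of a stationary sequence, with spectral measure $\mathfrak m$. The terms $P$-Glivenko--Cantelli and $P$-Donsker refer, as usual, to independent observations.
\begin{corollary}\label{limit}
Under Assumption \ref{ass}, consider either scheme and a countable class $\mathcal F$.
\begin{enumerate}
\item If $\mathfrak m$ has no atom and $\mathcal F$ is $P$-Glivenko--Cantelli, then $\|P_N-P\|_{\mathcal F}\to0$ almost surely and in mean.
\item If $\mathfrak m$ has a bounded density which is continuous at zero and $\mathcal F$ is $P$-Donsker, then $\sqrt N(P_N-P)$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight centered Gaussian process.
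\end{enumerate}
\end{corollary}
For a stationary Gaussian sequence, the condition in (1) is exactly ergodicity. So the phenomenon found in \cite{No} does not occur for real Gaussian sequences and countable classes. In (2), the spectral density may vanish on an interval. The Gaussian sequence is then determined by its remote past, and is not strongly mixing in Rosenblatt's sense.

\subsection{The projection least squares estimator}
Let $\varphi=(\varphi_1,\dots,\varphi_m)^*$ be a vector of bounded functions vanishing outside an interval $I$, let $\mathcal S_m$ be their span, and set $b_I=b\mathbf 1_I$ and $L(m)=1\vee\sup_x|\varphi(x)|^2$. In the occupation scheme, the empirical norm of \cite{CM} is given by $\|f\|_N^2=P_N(f^2)$. Let $\widehat{\mathbf\Psi}_m=P_N(\varphi\varphi^*)$ and $\mathbf\Psi_m=P(\varphi\varphi^*)$, which we assume invertible. The estimator of \cite{CGC,CM} is
\[
\widehat b_m:=\varphi^*\,\widehat{\mathbf\Psi}_m^{-1}\frac1{NT}\sum_{i=1}^N\int_0^T\varphi(X_s^i)dX_s^i .
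\]
We set $\widetilde b_m=\widehat b_m$ if $\widehat{\mathbf\Psi}_m$ is invertible and $L(m)\|\widehat{\mathbf\Psi}_m^{-1}\|_{\op}\leqslant N$, and $\widetilde b_m=0$ otherwise. This does not use $R$. Finally, let
\[
\Lambda_m:=L(m)\|\mathbf\Psi_m^{-1}\|_{\op}\quad\text{and}\quad
\Omega_m:=\big\{\|\mathbf\Psi_m^{-1/2}\widehat{\mathbf\Psi}_m\mathbf\Psi_m^{-1/2}-\mathbf I\|_{\op}\leqslant1/2\big\}.
\]
\begin{corollary}\label{drift}
Under Assumption \ref{ass}, for every $R$,
\begin{equation}\label{gram}
\Pp(\Omega_m^c)\leqslant2m\exp\Big(-\frac{N}{16\mathfrak c^2K\Lambda_m}\Big).
\end{equation}
If moreover $b$ and $\sigma$ are Lipschitz, $\sigma$ is bounded, $N\geqslant2$ and $\Lambda_m\leqslant N/(80\mathfrak c^2K\log N)$, then
\[
\E\|\widetilde b_m-b_I\|_N^2\leqslant\min_{f\in\mathcal S_m}\|f-b_I\|^2_{\mathbb L^2(P)}
+\frac{2\|\sigma\|_\infty^2m}{NT}\Big(K\wedge\frac1N\sum_{i,k}|R_{i,k}|\Big)+\frac CN,
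\]
where $C$ does not depend on $N$, $R$ or $\varphi$.
\end{corollary}
This is the risk bound of \cite[Theorem 1]{CM}, under our stronger assumption on the coefficients but without the sparsity condition. For bounded $K$, the constraint $\Lambda_m^2\lesssim N/\log N$ of that paper becomes $\Lambda_m\lesssim N/\log N$, as for independent paths.

\section{Proofs}\label{proofs}
Unless stated otherwise, $c$ and $C$ are positive constants depending only on $a$, $T$ and the scheme, which may change from line to line. The symbols $\eps,\eps_1,\eps_2,\dots$ denote independent uniform signs, independent of the variables they multiply.

\subsection{Preliminaries}
For integrable random vectors, write $\xi\cx\xi'$ if $\E\Phi(\xi)\leqslant\E\Phi(\xi')$ for every convex $\Phi$. Then $\E(\xi|\mathcal G)\cx\xi$. If $\xi_1\cx\xi$ and $\xi_2\cx\xi$, then $\xi_1+\xi_2\cx2\xi$. If $\xi$ is centered and $t\in[0,1]$, then $t\xi\cx\xi$. For independent $\xi_i$'s, the usual symmetrization arguments give
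\begin{equation}\label{sym}
\sum_i(\xi_i-\E\xi_i)\cx2\sum_i\eps_i\xi_i\quad\text{and}\quad\sum_i\eps_i(\xi_i-\E\xi_i)\cx2\eps\sum_i(\xi_i-\E\xi_i).
\end{equation}

Let $(Y^i)_{i\in S}$ be jointly Gaussian standard Brownian motions whose correlation matrix has norm at most $s$. For nonnegative $f_i$'s and a square integrable $f$,
\begin{equation}\label{cdp}
\E\prod_{i\in S}f_i(Y^i)\leqslant\prod_{i\in S}\big(\E f_i(Y^i)^s\big)^{1/s}
\end{equation}
and
\begin{equation}\label{var}
{\rm var}\sum_{i\in S}f(Y^i)\leqslant s|S|\,{\rm var}f(B).
\end{equation}
For functions of finitely many coordinates in an orthonormal expansion of the paths, (\ref{cdp}) is \cite[Theorem 1(i)]{CDP}. The general case follows by truncation and martingale convergence. Inequality (\ref{var}) follows from the Wiener chaos expansion, because entrywise powers do not increase the norm of a correlation matrix. We also use Nelson's inequality \cite{Ne}: if $B=\sqrt\rho\,Y+\sqrt{1-\rho}\,W$ with independent Brownian motions $Y$ and $W$, then
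\begin{equation}\label{nelson}
\|\E(f(B)|Y)\|_r\leqslant\|f(B)\|_{1+\rho(r-1)}\ ;\quad r\geqslant1.
\end{equation}

Let $R_S$ be the principal submatrix of $R$ indexed by $S$. If $\rho\in(0,1)$ and $\|R_S-\mathbf I\|_{\op}\leqslant\rho/9$, we may write
\begin{equation}\label{split}
B^i=\sqrt\rho\,Y^i+\sqrt{1-\rho}\,W^i\ ;\quad i\in S,
\end{equation}
where the $W^i$'s are independent Brownian motions, independent of $\mathbf Y=(Y^i)_{i\in S}$. The correlation matrix of $\mathbf Y$ is $\mathbf I+(R_S-\mathbf I)/\rho$, so (\ref{cdp}) and (\ref{var}) hold with $s=10/9$.

The equation for $U$ can be solved for every continuous driving path, and Gronwall's lemma gives
\begin{equation}\label{gron}
\sup_{s\leqslant t}|U_s|\leqslant e^{\mathfrak lT}\Big(|a(0)|t+\sup_{s\leqslant t}|B_s|\Big).
\end{equation}
If $\int_0^\cdot v_sds$ is added to the driving path, then $U_t$ increases by
\begin{equation}\label{flow}
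\int_0^t\exp\Big(\int_s^t\dot a_udu\Big)v_sds,
\end{equation}
where $\dot a_u\in[-\mathfrak l,\mathfrak l]$ is a difference quotient of $a$ between the two solutions.

\subsection{Proof of Theorem \ref{thm}}
We first prove that, for every $P$-integrable $F$ with values in $\R^k$,
\begin{equation}\label{goal}
P_NF-PF\cx\mathfrak c\,\eps(Q_nF-PF).
\end{equation}
For this purpose, we may compose $F$ with $h$ and assume that $X=U$. In the grid scheme, let $V=(U_{t_1},\dots,U_{t_d})$. In the occupation scheme, let $V=U_\tau$, where $\tau$ is uniform on $(0,T]$ and independent of the Brownian motions. Define $V_i$ in the same way from $B^i$, with independent $\tau_i$'s. Each $V_i$ has law $P$, and
\[
P_NF=\frac1N\sum_{i=1}^N\overline F(B^i)\quad\text{with}\quad\overline F(B):=\E(F(V)|B).
\]
Four lemmas are needed.

\begin{lemma}\label{select}
For every $\eta\in(0,1]$, there is a random set $S\subset\{1,\dots,N\}$ such that $\|R_S-\mathbf I\|_{\op}\leqslant\eta$, $|S|\leqslant\lceil\eta^2N/K\rceil$, and $\Pp(i\in S)=\eta^2/(160^2K)$ for every $i$.
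\end{lemma}

\begin{lemma}\label{signs}
If $\|R_S-\mathbf I\|_{\op}\leqslant1/3$ and $G(B)$ is an integrable centered vector, then $\sum_{i\in S}G(B^i)\cx4\sum_{i\in S}\eps_iG(B^i)$.
\end{lemma}

\begin{lemma}\label{labels}
Let $\rho=1/153$ and $B=\sqrt\rho\,Y+\sqrt{1-\rho}\,W$, with independent Brownian motions $Y$ and $W$. There are a constant $\kappa>0$, a label $J$ which is a function of $(\tau,V)$ with values in a countable set $\mathcal C$, and nonnegative functions $(\lambda_q)_{q\in\mathcal C}$ with the following properties. If $\pi_q:=\Pp(J=q)$ and $P_q$ is the law of $V$ given $J=q$, then
\begin{enumerate}
\item $\sum_q\lambda_q(y)\leqslant1/2$ for every $y$, and $\E\lambda_q(Y)\leqslant\pi_q$;
\item $\kappa\,\Pp(J=q,V\in\cdot\,|\,Y=y)\leqslant\lambda_q(y)P_q$;
\item $\E(\lambda_q(Y)^{20})\leqslant C\pi_q^{16}$ and $\sum_q\pi_q^{1/45}\leqslant C$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{capture}
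Let $\rho=1/153$. If $|S|\leqslant n$ and $\|R_S-\mathbf I\|_{\op}\leqslant\rho/9$, then $\mathbf V=(V_i)_{i\in S}$ can be coupled with independent variables $Z_1,\dots,Z_n$ of law $P$ in such a way that, almost surely,
\[
\Pp\big(V_i\in\{Z_1,\dots,Z_n\}\,\big|\,\mathbf V\big)\geqslant c_0\ ;\quad\forall i\in S,
\]
where $c_0>0$ depends only on $a$, $T$ and the scheme.
\end{lemma}

\subsubsection{Steps of the proof}
Assume that $PF=0$. Take $S$ from Lemma \ref{select} with $\eta=\rho/9$, independent of the Brownian motions, and let $p_0=\Pp(i\in S)$. Averaging over $S$ gives
\[
P_NF\cx\frac1{p_0N}\sum_{i\in S}\overline F(B^i).
\]
Now fix $S$. By Lemma \ref{signs} and Jensen's inequality, $\sum_{i\in S}\overline F(B^i)\cx4\sum_{i\in S}\eps_iF(V_i)$.

In the coupling of Lemma \ref{capture}, thin the set $\{i:V_i\in\{Z_1,\dots,Z_n\}\}$ at random to get a set $S'$ with $\Pp(i\in S'|\mathbf V)=c_0$ for all $i\in S$. The $V_i$'s are almost surely distinct, because given $\mathbf Y$ they are independent and have densities (see the proof of Lemma \ref{labels}). So, given $(\mathbf V,Z,S')$, the sum $\sum_{i\in S'}\eps_iF(V_i)$ has the law of a subsum of $\sum_{j\leqslant n}\eps_jF(Z_j)$. Therefore, by (\ref{sym}),
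\[
c_0\sum_{i\in S}\eps_iF(V_i)\cx\sum_{i\in S'}\eps_iF(V_i)\cx\sum_{j=1}^n\eps_jF(Z_j)\cx2n\,\eps\,Q_nF .
\]
Since $n\leqslant2N/K$, the ratio $n/(p_0N)$ is bounded by a numerical constant. This proves (\ref{goal}).

To obtain the coupling, identify the observation space with $[0,1]$ by a Borel isomorphism. The signed measures on $[0,1]$ of total variation at most $2\mathfrak c$ form a convex set which is compact and metrizable for the weak-$*$ topology. A continuous convex function on this set is a uniform limit of finite maxima of maps $\mu\mapsto\mu f+t$, with $f$ continuous. By (\ref{goal}), its expectation is thus no larger at $P_N-P$ than at $\mathfrak c\eps(Q_n-P)$. Strassen's theorem \cite[Theorem 2]{St} states that two laws ordered in this way can be coupled so that the first variable is the conditional expectation of the second given the first. Given $P_N$, draw $(\eps,Z_1,\dots,Z_n)$ according to this coupling, conditionally independently of the Brownian motions. This gives (\ref{coupling}) as an identity between measures, hence on every $f\in\mathbb L^1(P)$. \qed

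\subsubsection{Proof of Lemma \ref{select}}
We add weights to the argument of \cite{BT}, in the form given in \cite{RV,T09}. Call $S$ admissible if it satisfies the first two conditions, and set $\theta=\eta^2/(80^2K)$. Subsets of admissible sets are admissible. By the minimax theorem and random thinning, it is enough to find, for all positive weights $w_i$ of sum $1$, an admissible $S$ with $w(S)\geqslant\theta/4$.

Let $A_{i,k}=\sqrt{w_iw_k}(R-\mathbf I)_{i,k}$. For a matrix $M$, set $\|M\|=\max\{x^*My:x,y\in[-1,1]^N\}$, and let $r(M)$ be the sum of the Euclidean norms of its rows. Then $\|A\|\leqslant K$. Since $\sum_iR_{i,k}^2\leqslant K$, the Cauchy--Schwarz inequality gives $r(A)\leqslant\sqrt K$.

Let $D={\rm diag}(\delta_i)$, with independent Bernoulli variables $\delta_i$ of mean $\theta$. Symmetrization and the contraction principle \cite[Theorem 4.12]{LT} give
\[
\E\|MD\|=\E\max_x\sum_k\delta_k|(x^*M)_k|\leqslant\theta\|M\|+2\,\E\max_x\sum_k\eps_k\delta_k(x^*M)_k\leqslant\theta\|M\|+2\sqrt\theta\,r(M).
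\]
As $A$ has zero diagonal, $DAD$ is four times the mean of its restriction to $E\times E^c$, for a uniformly random set $E$. So $\E\|DAD\|\leqslant4\E\|DAD'\|$, where $D'$ is an independent copy of $D$. Applying the previous bound twice, we find that $\Gamma:=\|DAD\|$ satisfies
\[
\E\Gamma\leqslant4\big(\theta^2K+4\theta^{3/2}\sqrt K\big)\leqslant20\theta\sqrt{\theta K}=\theta\eta/4 .
\]
By Grothendieck's factorization \cite[Theorem 5.3]{T09}, $DAD=\Delta M\Delta$, where $\Delta$ is diagonal, ${\rm trace}(\Delta^2)=1$ and $\|M\|_{\op}\leqslant2\Gamma$. Let $S_0=\{i:\delta_i=1\}$ and $S=\{i\in S_0:2\Gamma\Delta_{i,i}^2\leqslant\eta w_i\}$. Then $\|R_S-\mathbf I\|_{\op}\leqslant\eta$ and $w(S_0\setminus S)\leqslant2\Gamma/\eta$, so that $\E w(S)\geqslant\theta/2$.

Finally, replace $S$ by $\emptyset$ when $|S_0|>\lceil\eta^2N/K\rceil$. Given $i\in S_0$, this has probability at most $80^{-2}$, by Markov's inequality for $|S_0|-1$. The resulting set is admissible, and its mean weight is at least $\theta/4$. \qed

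\subsubsection{Proof of Lemma \ref{signs}}
Take independent vector Brownian motions $W$, $Y$ and $Y'$ with covariance matrices $\frac23\mathbf I$, $R_S-\frac23\mathbf I$ and $\frac43\mathbf I-R_S$. We may write $B^i=W^i+Y^i$. The coordinates of $Y$ and $Y'$ have variance parameter $1/3$, and $Y+Y'$ has the law of $W$. Applying (\ref{sym}) conditionally on $Y$ gives
\[
\sum_i\big[G(B^i)-\E(G(B^i)|Y)\big]\cx2\sum_i\eps_iG(B^i).
\]
Let $G'(w)=\E G(w+B/\sqrt3)$. Then $\E(G(B^i)|Y)=\E(G'(Y^i+Y'^i)|Y)$ and $G'(W^i)=\E(G(B^i)|W)$. The $G'(W^i)$'s are independent and centered, so
\[
\sum_i\E(G(B^i)|Y)\cx\sum_iG'(W^i)\cx2\sum_i\eps_iG'(W^i)\cx2\sum_i\eps_iG(B^i).
\]
Adding the two relations proves the lemma. \qed

\subsubsection{Proof of Lemma \ref{labels}}
{\bf Step 1 (grid scheme).} Let $\xi\in\R^d$ be the vector of normalized increments of $W$ on the grid, and let $\beta$ be $W$ minus its linear interpolation, the latter being constant after $t_d$. Then $Y$, $\beta$ and $\xi$ are independent, $\xi$ has the standard Gaussian density $\phi$, and $V=\psi_{Y,\beta}(\xi)$. By (\ref{flow}), the values of $V$ for two values of $\xi$ satisfy
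\[
V_{(l)}-V'_{(l)}=u_l(V_{(l-1)}-V'_{(l-1)})+u_l'\sqrt{(1-\rho)(t_l-t_{l-1})}\,(\xi_l-\xi'_l),
\]
where $V_{(l)}$ is the $l$-th coordinate, $V_{(0)}=V'_{(0)}=0$, and $|\log u_l|,|\log u'_l|\leqslant\mathfrak l(t_l-t_{l-1})$. Together with (\ref{gron}), this gives a constant $H\geqslant1$ such that
\begin{equation}\label{bilip}
\psi_{y,\beta}\text{ is a bijection of }\R^d,\quad\psi_{y,\beta}\text{ and }\zeta:=\psi_{y,\beta}^{-1}\text{ are $H$-Lipschitz},\quad\E e^{|V|^2/H^2}\leqslant2 .
\end{equation}
The rest of this step uses only (\ref{bilip}), and its constants depend only on $H$ and $d$.

Given $(Y,\beta)$, the density of $V$ lies between $H^{-d}\phi\circ\zeta$ and $H^d\phi\circ\zeta$. So the density $p$ of $V$ is at least $H^{-d}\overline p$, where $\overline p(x)=\E\phi(\zeta(x))$. Since $|\zeta(x)|\leqslant|\xi|+H|V|+H|x|$, we have $\overline p(x)\geqslant ce^{-C|x|^2}$.

For $z\in\mathbb Z^d$, divide $z+[0,1)^d$ into at most $C(1+|z|)^d$ congruent cubes $q$, such that ${\rm diam}(q)\leqslant1/(1+|x|)$ for all $x\in q$. Let $J$ be the cube containing $V$. The tail bound in (\ref{bilip}) gives $\sum_q\pi_q^{1/45}\leqslant C$. Define
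\[
\ell_q(y):={\rm vol}(q)\,\E\Big(\sup_q\phi\circ\zeta\,\Big|\,Y=y\Big).
\]
On $q$, the density of $V$ given $Y=y$ is at most $H^d\ell_q(y)/{\rm vol}(q)$. In particular $\pi_q\leqslant H^d\E\ell_q(Y)$. Next, for every $x\in q$,
\begin{equation}\label{harnack}
\sup_q\phi\circ\zeta\leqslant\phi(\zeta(x))\exp\Big(\frac{H|\zeta(x)|}{1+|x|}\Big).
\end{equation}
Integrating over $x\in q$ gives $\ell_q(y)\leqslant H^d\E(e^{H|\xi|}\mathbf 1_{V\in q}|Y=y)$. Hence $\sum_q\ell_q(y)\leqslant C$ and, by H\"older's inequality, $\ell_q(Y)\leqslant C\Pp(V\in q|Y)^{9/10}$. As $1+17\rho=10/9$, Inequality (\ref{nelson}) applied to $\Pp(V\in q|B)$ yields
\[
\E(\ell_q(Y)^{20})\leqslant C\,\E\big(\Pp(V\in q|Y)^{18}\big)\leqslant C\pi_q^{18\cdot9/10}\leqslant C\pi_q^{16}.
\]
Now take expectations in (\ref{harnack}), and split according to whether $|\zeta(x)|\leqslant M(1+|x|)$. For a large enough constant $M$, the lower bound on $\overline p$ gives, for almost every $x\in q$,
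\[
\frac{\E\ell_q(Y)}{{\rm vol}(q)}\leqslant e^{HM}\overline p(x)+\sup_{r>M(1+|x|)}e^{Hr-r^2/2}\leqslant Cp(x).
\]
Integration shows that $\E\ell_q(Y)\leqslant C\pi_q$. The same inequality shows that the density $p/\pi_q$ of $P_q$ is at least $c/{\rm vol}(q)$ on $q$. So $\lambda_q=c\,\ell_q$ has all the required properties, for small enough $c$ and $\kappa$.

{\bf Step 2 (occupation scheme).} For $j\geqslant1$, condition on $\tau\in(2^{-j}T,2^{1-j}T]$. Take $\xi=W_\tau/\sqrt\tau$, and let $\beta$ consist of $\tau$ and the path $W_t-(t\wedge\tau)W_\tau/\tau$. By (\ref{gron}) and (\ref{flow}), $2^{j/2}V$ satisfies (\ref{bilip}) with $d=1$ and a constant $H$ independent of $j$. Step 1 provides labels $q$, probabilities $\pi_q^{(j)}$ and functions $\lambda_q^{(j)}$. The labels $(j,q)$ have probabilities $2^{-j}\pi_q^{(j)}$, and the three properties hold with $\lambda_{(j,q)}=2^{-j}\lambda_q^{(j)}$. \qed

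\subsubsection{Proof of Lemma \ref{capture}}
Steps 1 and 2 reduce the problem to the counts of the labels, and Step 3 treats the ordinary observations. The remaining ones may form a configuration which is much more likely than under independence. Steps 4 and 5 show that it can be cut into three parts, each of which fits in an independent sample.

{\bf Step 1 (new labels).} Use (\ref{split}). Given $\mathbf Y$, construct independent pairs $(\widetilde J_i,\widetilde V_i)$, $i\in S$, such that
\[
\Pp(\widetilde J_i=q,\widetilde V_i\in\cdot\,|\,\mathbf Y)=\lambda_q(Y^i)P_q .
\]
With the remaining probability, the index $i$ gets no label and no point. By Lemma \ref{labels}(2), this can be done by first tossing an independent coin with success probability $\kappa$. In case of success, the pair consists of $V_i$ and its label. Otherwise it is drawn from the residual law.

Let $\mathcal G$ be generated by $\mathbf Y$ and these pairs. It is enough to construct an independent sample of law $P$ such that $\Pp(\widetilde V_i\in\{Z_1,\dots,Z_n\}|\mathcal G)\geqslant c$ whenever $i$ has a label. Indeed, drawing it conditionally independently of $\mathbf V$ and the coins given $\mathcal G$ then proves the lemma with $c_0=\kappa c$.

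{\bf Step 2 (Poisson processes).} Say that a $\mathcal G$-measurable set $A$ of labeled indices is {\it captured} if there is a Poisson process $\Pi$, with intensity $nP$ or $4nP$, such that
\[
\Pp(\widetilde V_i\in\Pi|\mathcal G)\geqslant c\,\mathbf 1_{i\in A}\quad\text{and}\quad\E(|\Pi|\,|\,\mathcal G)\leqslant Cn .
\]
List the points of $\Pi$ in random order, append independent points of law $P$, and keep the first $n$. This is an independent sample of law $P$. By Markov's inequality for $|\Pi|$, it contains $\widetilde V_i$ with conditional probability bounded below when $i\in A$. Choosing uniformly among finitely many such samples gives again an independent sample. So it suffices to cover the labeled indices by five captured sets.

Let $N_q$ be the number of indices with label $q$, let $\mu_q=n\pi_q$, and let $\nu$ be the law of independent Poisson variables with means $(\mu_q)_{q\in\mathcal C}$. We use two constructions.

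{\it Filling.} Draw counts $(M_q)$ from a conditional law given $(\mathbf Y,\widetilde J)$, such that their unconditional law is $\nu$. For each $q$, take $M_q\wedge N_q$ of the points with label $q$, chosen without looking at their values, and add $(M_q-N_q)_+$ new points of law $P_q$. Given $(\mathbf Y,\widetilde J)$, the $\widetilde V_i$'s are independent with laws $P_{\widetilde J_i}$. So the result is a Poisson process with intensity $nP$.

{\it Embedding.} A possibly absent random point, whose law $\alpha$ has mass $t\leqslant1/2$, can be included in a Poisson process with intensity $2\alpha$. Indeed, this process is nonempty with probability $1-e^{-2t}\geqslant t$. We make it nonempty whenever the point is present, and use the point as the first of its independent points of law $\alpha/t$. Given the point or its absence, the mean size of the process is at most $2t/(1-e^{-2t})\leqslant2$.

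{\bf Step 3 (ordinary labels).} Call $q$ {\it crowded} if $N_q>e^{11}\mu_q$. Use filling with counts independent of $\mathcal G$ and uniformly chosen points. If $1\leqslant N_q\leqslant e^{11}\mu_q$, a point with label $q$ is taken with probability at least $\Pp(M_q\geqslant\mu_q/2)/(2e^{11})$. This is bounded below by the Paley--Zygmund inequality, since $\mu_q\geqslant e^{-11}$. So the indices with uncrowded labels are captured.

Call $q$ {\it critical} if $n^{-1/8}\leqslant\mu_q\leqslant n^{1/8}$. By Lemma \ref{labels}(3), there are at most $Cn^{1/40}$ critical labels. Set $\lambda'_q=\lambda_q\mathbf 1_{\lambda_q\leqslant n^{-1/2}}$. A critical label $q$ is {\it overloaded} if $\sum_i\lambda'_q(Y^i)>2\mu_q$. It is {\it spoiled} if it is overloaded, or if it is the label of an index $i$ with $\lambda_q(Y^i)>n^{-1/2}$.

Retain $\widetilde V_i$ when its label $q$ is critical and not overloaded, and $\lambda_q(Y^i)\leqslant n^{-1/2}$. Given $\mathbf Y$, this defines independent, possibly absent points. Their laws $\alpha_i$ have mass at most $1/2$, and $\sum_i\alpha_i\leqslant2nP$. Embed them independently, and add a Poisson process with intensity $4nP-2\sum_i\alpha_i$. The union is a Poisson process with intensity $4nP$, whose mean size given $\mathcal G$ is at most $6n$. So the indices with critical unspoiled labels are captured.

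{\bf Step 4 (probability of the other labels).} Call $q$ {\it exceptional} if it is crowded, and is either noncritical or spoiled. The {\it pattern} is the vector $(N_q\mathbf 1_{q\text{ exceptional}})_q$. For a possible pattern $\mathbf k=(k_q)$, let $\Pp(\mathbf k)$ be its probability and $v(\mathbf k)$ the number of critical labels in its support. For $q$ in the support, set
\[
w_q:=\log\frac{k_q}{e\mu_q}\geqslant10,\quad\text{and let}\quad w(\mathbf k):=\sum_qk_qw_q .
\]
Let $z_q=k_q/\mu_q$ on the support, and let $z$ equal $1$ for other labels and in the absence of a label. By (\ref{cdp}) with $s=10/9$, the conditional Jensen inequality and Lemma \ref{labels}(1),
\[
\E\prod_qz_q^{N_q/s}=\E\prod_{i\in S}\E\big(z_{\widetilde J_i}^{1/s}\,\big|\,Y^i\big)\leqslant\prod_{i\in S}\big(\E z_{\widetilde J_i}\big)^{1/s}\leqslant\exp\Big(\frac1s\sum_qk_q\Big).
\]
So Markov's inequality gives
\begin{equation}\label{first}
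\Pp(\mathbf k)\leqslant e^{-0.9w(\mathbf k)}.
\end{equation}

We need a second bound for the critical labels. Let $E$ be a set of critical labels, $\mu(E)=\sum_{q\in E}\mu_q$ and $g=\sum_{q\in E}\lambda'_q$. Then $g\leqslant\gamma:=Cn^{1/40-1/2}$. By (\ref{cdp}),
\[
\E\exp\Big(\frac1{s\gamma}\sum_ig(Y^i)\Big)\leqslant\exp\Big(\frac{(e-1)\mu(E)}{s\gamma}\Big).
\]
If all labels in $E$ are overloaded, then $\sum_ig(Y^i)\geqslant2\mu(E)$. This has probability at most
\[
\exp\big(-(3-e)\mu(E)/(s\gamma)\big)\leqslant\exp(-c|E|n^{1/4})\leqslant(C/n)^{|E|}.
\]
Next, a critical label has $\pi_q\leqslant n^{-7/8}$. By Lemma \ref{labels}(3), the probability that $\lambda_q(Y^i)>n^{-1/2}$ for some critical $q$ is at most $Cn^{1/40}n^{10}n^{-14}\leqslant Cn^{-3}$. By (\ref{cdp}) and a union bound, this happens for at least $u$ indices with probability at most $n^u(Cn^{-3})^{u/s}\leqslant(C/n)^u$.

Among $v$ given spoiled labels, either at least $v/2$ are overloaded, or at least $v/2$ are labels of such indices, which are then distinct. Hence $\Pp(\mathbf k)\leqslant(Cn^{-1/2})^{v(\mathbf k)}$. Taking the geometric mean of (\ref{first}) and this bound, with exponents $8/9$ and $1/9$, we get
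\begin{equation}\label{pattern}
\Pp(\mathbf k)\leqslant e^{-0.8w(\mathbf k)}(Cn^{-1/18})^{v(\mathbf k)}.
\end{equation}

Let $\Sigma_q$ be the sum of $(e\mu_q/k)^{k/5}$ over the integers $k>e^{11}\mu_q$. Each term is at most $e^{-2k}$, and also at most $(e\mu_q)^{1/5}e^{-2(k-1)}$. So $\Sigma_q\leqslant C(e^{-\mu_q}\wedge\mu_q^{1/5})$. Fewer than $n$ labels have $\mu_q>n^{1/8}$, and the labels with $\mu_q<n^{-1/8}$ satisfy $\mu_q\leqslant\pi_q^{1/9}$. Therefore
\[
\sum_{q\text{ noncritical}}\Sigma_q+n^{-1/18}\sum_{q\text{ critical}}\Sigma_q\leqslant C\Big(ne^{-n^{1/8}}+\sum_q\pi_q^{1/45}+n^{1/40-1/18}\Big)\leqslant C .
\]
Summing (\ref{pattern}) over the patterns, we conclude that
\begin{equation}\label{sum}
\sum_{\mathbf k}\Pp(\mathbf k)e^{0.6w(\mathbf k)}\leqslant\prod_{q\text{ noncritical}}(1+\Sigma_q)\prod_{q\text{ critical}}(1+Cn^{-1/18}\Sigma_q)\leqslant C .
\end{equation}

{\bf Step 5 (cutting the pattern).} Give the weight $w_q$ to each index with an exceptional label $q$. Order these indices by label, for a fixed enumeration of $\mathcal C$, and then by index. Let $A_1$ be the longest initial segment of weight at most $w(\mathbf k)/2$, let $A_2$ consist of the next index, and let $A_3$ be the rest. All three sets are empty if $\mathbf k=0$. Both $A_1$ and $A_3$ have weight at most $w(\mathbf k)/2$.

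Keep the point of $A_2$ with probability $1/2$. Its unconditional law $\alpha$ has mass at most $1/2$, and $\alpha\leqslant nP/2$ by Lemma \ref{labels}(1). Embed it and add a Poisson process with intensity $nP-2\alpha$. This shows that $A_2$ is captured.

Now let $A$ be $A_1$ or $A_3$. The number $k'_q\leqslant k_q$ of its indices with label $q$ depends only on $\mathbf k$. Consider the event $E_{\mathbf k}=\{M_q\geqslant k'_q\text{ for all }q\}$. A Poisson variable with mean $\mu_q$ is a thinning of one with mean $k_q$, and the latter is at least $k_q$ with probability at least $1/2$. So, when $k_q'\geqslant1$,
\[
\nu(M_q\geqslant k'_q)\geqslant\tfrac12(\mu_q/k_q)^{k'_q}=\tfrac12e^{-k_q'(w_q+1)}\geqslant e^{-1.2k'_qw_q}.
\]
Thus $\nu(E_{\mathbf k})\geqslant e^{-0.6w(\mathbf k)}$, and (\ref{sum}) gives
\[
1\leqslant D:=\sum_{\mathbf k}\frac{\Pp(\mathbf k)}{\nu(E_{\mathbf k})}\leqslant C .
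\]
The measure $\nu':=(2D)^{-1}\sum_{\mathbf k}\Pp(\mathbf k)\nu(\cdot|E_{\mathbf k})$ has mass $1/(2D)$ and satisfies $\nu'\leqslant\nu/2$.

Toss an independent coin with success probability $1/(2D)$. In case of success, draw $(M_q)$ from $\nu(\cdot|E_{\mathbf k})$, where $\mathbf k$ is the observed pattern. Otherwise draw it from the normalization of $\nu-\nu'$. The unconditional law of $(M_q)$ is exactly $\nu$. Apply filling, with priority to the indices in $A$. In case of success, all their points are taken.

It remains to check the size. In case of success, the conditional mean of $\sum_qM_q$ is at most $\sum_q(k'_q+\mu_q)\leqslant2n$. Otherwise the law of $(M_q)$ is at most $2\nu$, and the same bound holds. So $A_1$ and $A_3$ are captured. With $A_2$ and the two sets of Step 3, they cover all labeled indices. \qed

\subsection{Proof of Proposition \ref{opt}}
As $h$ is one-to-one, we may assume that $X=U$. Let $F$ be the square of the first coordinate, so that $\overline F(B)$ is $U_{t_1}^2$ or $T^{-1}\int_0^TU_t^2dt$. Write $B^i_t=\beta^i_t+t\xi_i/\sqrt T$, where $\xi\sim\mathcal N(0,R)$ is independent of the bridges $\beta^1,\dots,\beta^N$. By (\ref{flow}), $\overline F(B^i)\geqslant c_1\xi_i^2-\overline F(\beta^i)$ for a constant $c_1>0$. Since $\E e^{|\xi|^2/(2K)}=\infty$, the left-hand side of (\ref{convex}) is infinite for $\Phi(x)=\cosh(Nx/(2c_1K))$.

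By (\ref{gron}), $P(e^{c_2F})<\infty$ for some $c_2>0$. So the right-hand side, with $(\mathfrak c',n')$, is finite if $\mathfrak c'N/(2c_1Kn')\leqslant c_2$. Therefore $n'<\mathfrak c'N/(2c_1c_2K)$. \qed

\subsection{Proof of Theorem \ref{fine}}
In this proof, constants depend only on $a$ and $T$. We may assume that $X=U$ and that $\mathcal F$ is finite. Let $F=(f-Pf)_{f\in\mathcal F}$, with the maximum norm. If $N\leqslant Kd^2$, the result is the triangle inequality. Otherwise take $\rho=c_1/d$, where $c_1\leqslant1/8$ is chosen below. By Lemmas \ref{select} and \ref{signs} and by (\ref{sym}), it suffices to prove that
\begin{equation}\label{L1}
\E\Big\|\sum_{i\in S}\eps_iF(V_i)\Big\|\leqslant C\mathcal E\quad\text{with}\quad\mathcal E:=\E\Big\|\sum_{j=1}^{n_d}\eps_jF(Z_j)\Big\|,
\end{equation}
whenever $|S|\leqslant n_d$ and $\|R_S-\mathbf I\|_{\op}\leqslant\rho/9$. Use (\ref{split}). Let $p$ be the density of $V$, and $p_\rho(y,\cdot)$ its density given $Y=y$.

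{\bf Step 1.} We show that $\chi:=\int\E(p_\rho(Y,x)^2)p(x)^{-1}dx\leqslant C$. The triangular form of $\psi$ in the proof of Lemma \ref{labels}, with $1/2$ in place of $\rho$, gives
\[
p_{1/2}\leqslant M:=e^{\mathfrak lT}\prod_{l=1}^d(\pi(t_l-t_{l-1}))^{-1/2}.
\]
By (\ref{nelson}) with parameter $2\rho$, $\|p_\rho(Y,x)\|_2\leqslant\|p_{1/2}(Y,x)\|_{1+2\rho}\leqslant(M^{2\rho}p(x))^{1/(1+2\rho)}$. As $p\leqslant M$, we get $\chi\leqslant\E[(M/p(V))^{4\rho}]$. Let $g$ be the density of $(B_{t_1},\dots,B_{t_d})$. Since $\E[(g/p)(V)^{8\rho}]\leqslant1$, the Cauchy--Schwarz inequality gives $\chi^2\leqslant\E[(M/g(V))^{8\rho}]$. Moreover,
\[
\frac M{g(V)}\leqslant e^{\mathfrak lT}2^{d/2}\exp\Big(\sum_{l=1}^d\frac{(B_{t_l}-B_{t_{l-1}})^2}{t_l-t_{l-1}}+\int_0^Ta(U_t)^2dt\Big).
\]
By (\ref{gron}) and the Cauchy--Schwarz inequality, $\chi\leqslant C$ if $c_1$ is small enough.

{\bf Step 2.} Let $r=\sum_{i\in S}p_\rho(Y^i,\cdot)$. Mark each $V_i$ independently with probability $1\wedge(2n_dp/r)(V_i)$. Keeping each marked point with probability $1/2$ costs at most a factor $2$ in the mean norm of their signed sum. Given $\mathbf Y$, the kept points are independent, with laws of mass at most $1/2$ and of sum at most $n_dP$. By the embedding of the proof of Lemma \ref{capture}, they lie in a Poisson process $\Pi$ with intensity $2n_dP$. So the marked points contribute at most $2\,\E\lceil|\Pi|/n_d\rceil\,\mathcal E\leqslant6\mathcal E$ to (\ref{L1}).

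The unmarked points have mean intensity $r_0=\E(r-2n_dp)_+$. As $\E r\leqslant n_dp$, we have $r_0\leqslant n_dp$ and $r_0\leqslant{\rm var}(r)/(4n_dp)$. So $\int r_0\leqslant\chi$ by (\ref{var}). Also, $\E\max_{j\leqslant n_d}\|F(Z_j)\|\leqslant\mathcal E$, so this maximum is at most $2\mathcal E$ with probability at least $1/2$. Considering the disjoint events on which only the $j$-th term exceeds $2\mathcal E$, we get $n_dP(\|F\|\mathbf 1_{\|F\|>2\mathcal E})\leqslant2\mathcal E$. The unmarked points thus contribute at most $\int\|F\|r_0\leqslant2(\chi+1)\mathcal E$. This proves (\ref{L1}). \qed

\subsection{Proof of Corollary \ref{limit}}
(1) By Wiener's lemma, $K^2\leqslant N\sum_{|k|<N}r(k)^2=o(N^2)$, so $n\to\infty$. By the Borel--Cantelli lemma, the centered envelope of a Glivenko--Cantelli class is integrable. Uniform integrability then gives $\E\|Q_n-P\|_{\mathcal F}\to0$, and (\ref{moments}) gives convergence in mean. Kingman's subadditive ergodic theorem, applied to $N\|P_N-P\|_{\mathcal F}$, gives almost sure convergence.

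(2) Here $K$ is bounded. Let $\mathcal F_\delta=\{f-g:f,g\in\mathcal F,\ {\rm var}_P(f-g)<\delta^2\}$. As $\mathcal F$ is Donsker, it is totally bounded for this semimetric, and $\lim_{\delta\to0}\limsup_n\sqrt n\,\E\|Q_n-P\|_{\mathcal F_\delta}=0$ (see \cite[Lemma 2.3.11]{VW}). By (\ref{moments}),
\[
\sqrt N\,\E\|P_N-P\|_{\mathcal F_\delta}\leqslant\mathfrak c\sqrt K\sqrt n\,\E\|Q_n-P\|_{\mathcal F_\delta},
\]
which proves asymptotic equicontinuity.

It remains to see that $N^{-1/2}\sum_iG(B^i)$ is asymptotically Gaussian for every centered square integrable $G$. By (\ref{var}), we may assume that $G$ is a polynomial in finitely many Wiener integrals. The first chaos of the sum is Gaussian, and its variance converges by Fej\'er's theorem. Since $\sum_kr(k)^2<\infty$, each higher chaos has a convergent variance and a Gaussian limit, by the Breuer--Major theorem for Gaussian vectors \cite{BM,Ar}. For multiple Wiener integrals of distinct orders, this implies joint convergence to a Gaussian vector \cite{PT}. \qed

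\subsection{Proof of Corollary \ref{drift}}
Let $F=\mathbf\Psi_m^{-1/2}\varphi\varphi^*\mathbf\Psi_m^{-1/2}-\mathbf I$. Then $PF=0$, $m\leqslant\Lambda_m$, $\|F\|_{\op}\leqslant\Lambda_m$ and $\|P(F^2)\|_{\op}\leqslant\Lambda_m$. For $|u|\leqslant1/\Lambda_m$, Tropp's inequality \cite[Lemma 3.4]{T12} gives
\[
\E\,{\rm trace}\exp(unQ_nF)\leqslant{\rm trace}\exp\big(n\log P(e^{uF})\big)\leqslant me^{nu^2\Lambda_m}.
\]
Apply (\ref{convex}) to $\Phi(M)=\cosh(un\|M\|_{\op}/\mathfrak c)$. Markov's inequality gives $\Pp(\Omega_m^c)\leqslant2m\exp(nu^2\Lambda_m-un/(2\mathfrak c))$, and the choice $u=1/(4\mathfrak c\Lambda_m)$ proves (\ref{gram}).

The rest follows the argument of \cite{CGC,CM}. Under the condition on $\Lambda_m$, we have $\Pp(\Omega_m^c)\leqslant2N^{-4}$, and no truncation occurs on $\Omega_m$. Let $\widehat{\mathbf E}_m=(NT)^{-1}\sum_i\int_0^T(\sigma\varphi)(X^i_s)dB^i_s$. When there is no truncation,
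\[
\|\widetilde b_m-b_I\|_N^2=\min_{f\in\mathcal S_m}\|f-b_I\|_N^2+\widehat{\mathbf E}_m^*\widehat{\mathbf\Psi}_m^{-1}\widehat{\mathbf E}_m .
\]
The mean of the first term is at most the stated bias. On $\Omega_m$, the second is at most $2\widehat{\mathbf E}_m^*\mathbf\Psi_m^{-1}\widehat{\mathbf E}_m$. In It\^o's isometry, bound the quadratic form of $R$ either by $K$ or term by term. This shows that the mean of the last quantity is at most the stated variance.

On $\Omega_m^c$, the loss is at most $\|b_I\|_N^2+N|\widehat{\mathbf E}_m|^2/L(m)$. By the Burkholder--Davis--Gundy inequality and since $P(b^4)<\infty$, this variable has $\mathbb L^2$ norm at most $CK\leqslant CN$. Its contribution to the risk is thus at most $CN\,\Pp(\Omega_m^c)^{1/2}\leqslant C/N$. \qed

\end{document}
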